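# A short proof of the optimal compression threshold for weighted $\ell_1$ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka and Raymond used the replica method to find the compression threshold of weighted $\ell_1$ minimization and the weights that minimize it. We give a short proof of their results, on both sides of the threshold and for non-Gaussian as well as Gaussian measurements. The proof projects one Gaussian vector onto the cone of descent directions and shows that each measurement lowers the squared length of the projection by about one.

## I. Introduction

A sparse source $x^0\in\mathbb R^N$ can often be recovered from $M\le N$ linear observations $y=Ax^0$. When some components are more likely than others to be non-zero, it is natural to choose weights $w_i>0$ and solve

$$\min_x\ \sum_i w_i|x_i|\qquad\text{subject to}\qquad Ax=y. \tag{1}$$

Reconstruction sets in sharply as the compression rate $M/N$ crosses a threshold. Tanaka and Raymond [1] computed this threshold and the optimal weights for matrices with independent symmetric entries. Their replica calculation is not rigorous.

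For Gaussian matrices, rigorous results come from polytope angles [2], [3], from Gordon's comparison inequality [4]–[6], and from conic integral geometry [7]. Oymak, Khajehnejad and Hassibi [8] bounded the optimal threshold for two blocks of components. Flinth [9] used [7] to determine the optimal weights and threshold for any number of blocks. Díaz et al. [10] studied sources with a known distribution.

The model of [1] also requires a universality theorem, and this is the long part of the known proof. Bayati, Lelarge and Montanari [11] proved one for unweighted minimization and smooth sub-Gaussian entries, using message passing. The theorem of Oymak and Tropp [12] covers the matrices of [1]. Its proof takes some forty pages of dissection, discretization, smoothing and Lindeberg exchange, and then relies on Gordon's inequality. Abbasi, Salehi and Hassibi [13] reduce sub-exponential rows to the Gaussian case. Recently Chen et al. [14] treated unweighted minimization for a wide class of matrices, by analyzing an iteration and controlling the resulting approximate dual certificate.

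The proof below treats all the matrices of [1] at once, with no Gaussian threshold to be established first. It needs no kinematic formula, minimax comparison, Lindeberg exchange or iterative algorithm. Both sides of the transition come from Lemma 1, which describes the effect of a single measurement.

## II. Problem

### A. Reconstruction with known densities

The entries of $A$ are independent copies of a fixed symmetric random variable with all moments finite, scaled to have variance one. An atom at zero, which [1] excludes, does no harm.

The source is independent of $A$ and has independent components. Component $i$ is non-zero with probability $\rho_i\in[0,1]$, its *density*. The law of the non-zero values is arbitrary. We write $\langle c_i\rangle=N^{-1}\sum_ic_i$ and assume $0<\bar\rho<1$, where $\bar\rho=\langle\rho_i\rangle$. The numbers $M,\rho_i,w_i$ are deterministic and may depend on $N$.

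Reconstruction *succeeds* if $x^0$ is the unique minimizer of (1), and *fails* if $x^0$ is not a minimizer at all. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

Let $\gamma$ be standard normal, with density $\varphi$ and tail $Q(u)=\mathbb P(\gamma>u)$. Define

$$j(\rho,u)=\rho(1+u^2)+(1-\rho)\,\mathbb E(|\gamma|-u)_+^2,$$

$$\alpha_c(w)=\min_{t\ge0}\langle j(\rho_i,tw_i)\rangle,\qquad \alpha(\rho)=\inf_{u\ge0}j(\rho,u),\qquad \alpha_*=\langle\alpha(\rho_i)\rangle .$$

The two results of [1] take the following form.

**Theorem.** Fix $\varepsilon>0$.

**(i) The threshold for given weights.** There is exactly one $t>0$ for which $u_i=tw_i$ satisfies

$$\langle\rho_iu_i^2\rangle=2\big\langle(1-\rho_i)\,u_i\,(\varphi(u_i)-u_iQ(u_i))\big\rangle, \tag{2}$$

and for this $t$,

$$\alpha_c(w)=\bar\rho+2\langle(1-\rho_i)Q(u_i)\rangle. \tag{3}$$

Suppose that

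$$\sum_i\rho_iw_i^4=o\Big(\big(\sum_i\rho_iw_i^2\big)^2\Big). \tag{4}$$

Then reconstruction succeeds w.h.p. if $M/N\ge\alpha_c(w)+\varepsilon$, and fails w.h.p. if $M/N\le\alpha_c(w)-\varepsilon$.

**(ii) The optimal weights.** For $0<\rho<1$ the equation

$$u\,e^{u^2/2}\Big(\frac{\rho}{1-\rho}+2Q(u)\Big)=\sqrt{\frac2\pi} \tag{5}$$

has a unique positive root $u(\rho)$, and $\alpha(\rho)=\rho+2(1-\rho)Q(u(\rho))$. Put $w_i^*=u(\rho_i)$, with $w_i^*=N$ if $\rho_i=0$ and $w_i^*=1/N$ if $\rho_i=1$. The following hold without assuming (4).

- For all weights, $\alpha_c(w)\ge\alpha_*$. If every $\rho_i$ lies in $(0,1)$, equality holds exactly when $w$ is proportional to $w^*$.
- Uniform weights give $\alpha_c=\alpha(\bar\rho)$, which exceeds $\alpha_*$ unless all densities are equal.
- If $M/N\ge\alpha_*+\varepsilon$, reconstruction with $w^*$ succeeds w.h.p.
- If $M/N\le\alpha_*-\varepsilon$, reconstruction fails w.h.p., whichever weights were chosen.

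Equations (2) and (3) are the equations $g_3=0$ and $\alpha_c=g_1$ of [1], with $t=\hat\chi^{-1/2}$.

Condition (4) makes explicit the self-averaging assumed in [1]. It holds, for instance, when $\langle\rho_iw_i^2\rangle$ is bounded away from zero and $\max_i w_i=o(\sqrt N)$. Some such condition is necessary. If all $\rho_i=1/2$ and $w=(N,1,\dots,1)$, then $\alpha_c(w)\to1$. Yet half the time $x_1^0=0$, and these weights then do at least as well as uniform ones.

## III. Analysis of the measurements

### A. Overview

Write $|\cdot|$ for the Euclidean norm. For a closed convex cone $K$, let $\Pi_K$ be the nearest-point map and $K^\circ=\{z:z\cdot x\le0\text{ for all }x\in K\}$ the polar cone. The map $\Pi_K$ is 1-Lipschitz. By Moreau's decomposition, $x=\Pi_Kz$ exactly when $x\in K$, $z-x\in K^\circ$ and $x\perp z-x$. Moreover,

$$|\Pi_Kz|=\operatorname{dist}(z,K^\circ)=\max_{x\in K,\ |x|\le1}z\cdot x. \tag{6}$$

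Throughout, $g$ is a standard Gaussian vector in $\mathbb R^N$, independent of $A$ and $x^0$. This section proves the following form of the phase transition of [7], [12].

**Proposition.** Let $K\subset\mathbb R^N$ be a polyhedral cone and $X=|\Pi_Kg|^2$. With probability $1-o(1)$, uniformly in $K$ and $M\le N$, both implications hold:

$$M<X-N^{0.9}\ \Longrightarrow\ K\cap\ker A\ne\{0\},$$

$$M>X+N^{0.9}\ \Longrightarrow\ K\cap\ker A=\{0\}.$$

The exponents here and below are not optimized. Apart from elementary probability, we use three standard inequalities.

**(T1)** (Hanson–Wright, in the form [15, Theorem 2.1].) Let $a$ have independent centered entries of variance one, bounded by $L$. For a fixed orthogonal projection $R$ and $s\ge0$,
$$\mathbb P\big(\big||Ra|-\sqrt{\operatorname{rank}R}\,\big|>s\big)\le2e^{-cs^2/L^4}.$$
The same bound holds for $g$, with $L=1$. Here and below $c$ denotes a positive absolute constant.

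**(T2)** (Gaussian Poincaré inequality [16, Ch. 3].) A 1-Lipschitz function of $g$ has variance at most one.

**(T3)** (Symmetrization and contraction [16, Ch. 11].) For independent, symmetric, bounded random vectors $a_1,\dots,a_k$ and a compact set $T$,
$$\mathbb E\sup_{x\in T}\sum_{m}\big(\mathbb E|a_m\cdot x|-|a_m\cdot x|\big)\le2\,\mathbb E\sup_{x\in T}\sum_m a_m\cdot x .$$

We may assume that **the entries of $A$ are bounded by $L=N^{0.01}$**. To see this, replace by zero each entry of modulus above $L/2$. This changes $A$ with probability at most $N^2(2/L)^{300}\,\mathbb E|A_{11}|^{300}=O(1/N)$. The new entries are symmetric with variance $1-o(1)$, and rescaling them to variance one preserves the kernel.

The fourth moments remain bounded. Hence there is a constant $\mu$ such that every row $a$ and every fixed unit vector $e$ satisfy

$$\mathbb E(a\cdot e)^2=1,\qquad\mathbb E(a\cdot e)^4\le\mu. \tag{7}$$

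### B. The effect of one measurement

By the Crofton formula, a uniformly random hyperplane shifts the intrinsic volumes of a cone by one index (see [7]). The next lemma is a substitute that needs no rotation invariance.

The idea is to impose the constraint $a\cdot x=0$ by moving $g$ in the direction $a$. The move is so short that a very likely property of $(g,a)$ survives along almost all of it. Step 1 uses the classical chi-bar-squared description of $|\Pi_Kg|^2$ (see [17]), whose proof we include.

**Lemma 1.** Let $K$ be a fixed polyhedral cone and $a$ a row of $A$. Put
$$x=\Pi_Kg,\qquad x'=\Pi_{K\cap a^\perp}\,g,\qquad\xi=a\cdot x/|x|,$$
reading $x/|x|$ as a fixed unit vector if $x=0$. Outside an event of probability $O(N^{-2})$,

$$|x|\ge N^{0.4}\quad\Longrightarrow\quad|x'|^2=|x|^2-\xi^2+O(N^{-0.12}).$$

The implied constants are absolute.

*Proof.* Write $\Pi=\Pi_K$.

*Step 1: faces.* For a face $F$ of $K$, let $P_F$ be the orthogonal projection onto its span. A vector of $K^\circ$ orthogonal to a relative interior point of $F$ is orthogonal to all of $F$. By Moreau's decomposition, therefore, $\Pi z\in\operatorname{relint}F$ exactly when

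$$P_Fz\in\operatorname{relint}F\quad\text{and}\quad z-P_Fz\in K^\circ, \tag{8}$$

and then $\Pi z=P_Fz$. The regions (8) partition $\mathbb R^N$ into finitely many convex sets. On the region of $F$, put $R(z)=P_F$.

Whether $g$ satisfies (8) depends only on $g-P_Fg$ and on the direction of $P_Fg$. This event is thus independent of $|P_Fg|$ and of $a$. Conditionally on it, (T1) shows that $|\Pi g|$ and $|R(g)a|$ both concentrate around $\sqrt{\dim F}$.

Call a pair $(z,a)$ *bad* if $\big||R(z)a|-|\Pi z|\big|>N^{0.2}$. Taking $s=N^{0.2}/2$ in (T1) and averaging over $F$ gives

$$\mathbb P\big((g,a)\text{ is bad}\big)\le4\exp(-cN^{0.36}).$$

*Step 2: shifting $g$.* Fix $t$ with $|t|\le N^{-0.36}$. Since $|a|\le N^{0.51}$, we have $|ta|\le N^{0.15}$. Translation of the Gaussian density and the Cauchy–Schwarz inequality give

$$\begin{aligned}\mathbb P\big((g+ta,a)\text{ is bad}\big)&=\mathbb E\Big[\mathbf 1_{\{(g,a)\text{ is bad}\}}\,e^{\,t a\cdot g-|ta|^2/2}\Big]\\&\le\mathbb P\big((g,a)\text{ is bad}\big)^{1/2}\big(\mathbb E\,e^{|ta|^2}\big)^{1/2}\\&\le2\exp\big(\tfrac12N^{0.3}-\tfrac c2N^{0.36}\big).\end{aligned}$$

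Integrate over $t$ and apply Markov's inequality. Outside an event of probability $O(N^{-2})$, the set of $t\in[-N^{-0.36},N^{-0.36}]$ for which $(g+ta,a)$ is bad has measure at most $N^{-3}$.

We may also assume that $|g|\le N$ and $|\xi|\le N^{0.03}$. Both follow from (T1), the second by conditioning on $g$ and using a projection of rank one.

*Step 3: integration.* The rest is deterministic. Let $r=|x|$, so that $N^{0.4}\le r\le N$. For $|s|\le N^{0.04}$ put

$$z_s=g+\frac sr\,a,\qquad v(s)=\frac{a\cdot\Pi z_s}{r}.$$

By Step 1, $s\mapsto\Pi z_s$ is continuous and piecewise affine. Except at finitely many points,

$$\frac{d}{ds}|\Pi z_s|^2=2v(s),\qquad v'(s)=\frac{|R(z_s)a|^2}{r^2}.$$

Since $|s/r|\le N^{-0.36}$, we have $\big||\Pi z_s|-r\big|\le|z_s-g|\le N^{0.15}$. If $(z_s,a)$ is not bad, it follows that $|R(z_s)a|=r+O(N^{0.2})$, and so $v'(s)=1+O(N^{-0.2})$. The remaining values of $s$ have measure at most $rN^{-3}\le N^{-2}$, and there $0\le v'\le|a|^2/r^2\le N$. As $v(0)=\xi$, integration gives

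$$v(s)=\xi+s+O(N^{-0.16})\qquad\text{for }|s|\le N^{0.04}.$$

Since $|\xi|\le N^{0.03}$, the function $v$ has a zero $s_0=-\xi+O(N^{-0.16})$ in this interval.

The point $\Pi z_{s_0}$ lies in $K\cap a^\perp$, so it is the point of that cone nearest to $z_{s_0}$. Because $z_{s_0}-g$ is parallel to $a$, it is also the point of that cone nearest to $g$. Thus $\Pi z_{s_0}=x'$, and

$$|x'|^2-|x|^2=2\int_0^{s_0}v(s)\,ds=(\xi+s_0)^2-\xi^2+O(N^{-0.12})=-\xi^2+O(N^{-0.12}).\qquad\blacksquare$$

### C. Small cones

Lemma 1 stops applying when the cone becomes small, and from then on a crude bound is enough. The following is a version of Mendelson's small-ball argument [18]. Put $\omega(K)=\mathbb E|\Pi_Kg|$.

**Lemma 2.** For a fixed closed convex cone $K$ and rows $a_1,\dots,a_k$ of $A$,

$$\mathbb P\big(K\cap a_1^\perp\cap\dots\cap a_k^\perp\ne\{0\}\big)\le L\,\omega(K)\sqrt{2\pi\mu/k}.$$

*Proof.* Let $T=\{x\in K:|x|\le1\}$ and let $Y$ be the supremum on the left of (T3). Then $Y\ge0$, since $0\in T$. By (7) and Hölder's inequality, $\mathbb E|a_m\cdot e|\ge\mu^{-1/2}$ for every unit vector $e$. Hence $Y\ge k\mu^{-1/2}$ on the event in question.

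On the other hand, (T3) and (6) give $\mathbb EY\le2\,\mathbb E|\Pi_K\sum_ma_m|$. Independently for each entry $b$ of the rows, draw a sign $\sigma$ with $\mathbb E[\sigma\mid b]=b/L$ and an independent copy of $|\gamma|$. Then $\sigma|\gamma|$ is standard normal, and $b=L\sqrt{\pi/2}\;\mathbb E[\,\sigma|\gamma|\mid b\,]$. The function $|\Pi_K\cdot|$ is convex and positively homogeneous by (6), so Jensen's inequality yields

$$\mathbb EY\le2L\sqrt{\pi k/2}\;\omega(K).$$

Markov's inequality completes the proof. $\blacksquare$

### D. Adding the measurements

We now follow a single quantity as the rows are added one at a time, in the spirit of the barrier method for singular values [19].

*Proof of the Proposition.* Let $a_1,\dots,a_M$ be the rows of $A$, and put

$$K_m=K\cap a_1^\perp\cap\dots\cap a_m^\perp,\qquad x_m=\Pi_{K_m}g,\qquad\xi_m=a_m\cdot x_{m-1}/|x_{m-1}|.$$

The lengths $|x_m|$ are non-increasing by (6), and $|x_0|^2=X$. The cone $K_{m-1}$ is independent of $(g,a_m)$. So, with probability $1-O(1/N)$, the conclusion of Lemma 1 holds at every step.

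By (7), conditionally on $g,a_1,\dots,a_{m-1}$, the variable $\xi_m^2$ has mean one and variance at most $\mu$. Kolmogorov's maximal inequality for martingales shows that w.h.p. $|\sum_{m\le n}(\xi_m^2-1)|\le N^{0.8}$ for all $n\le M$. Summing over the steps, we find that w.h.p.

$$|x_n|^2=X-n+O(N^{0.88})\quad\text{for every }1\le n\le M\text{ with }|x_{n-1}|\ge N^{0.4}. \tag{9}$$

If $M<X-N^{0.9}$, then (9) and induction give $|x_n|^2\ge N^{0.9}/2$ for all $n\le M$. So $x_M$ is a non-zero vector of $K\cap\ker A$.

For the second implication we may assume $M>N^{0.9}$. Put $k=\lceil N^{0.9}/2\rceil$ and $n=M-k$. If $M>X+N^{0.9}$, the right side of (9) is negative, which forces $|x_n|<N^{0.4}$. It remains to show that

$$\mathbb P\big(|x_n|<N^{0.4}\text{ and }K_M\ne\{0\}\big)=o(1).$$

Condition on the first $n$ rows only. If $\omega(K_n)>2N^{0.4}$, then $|x_n|<N^{0.4}$ has probability at most $N^{-0.8}$, by (T2) and Chebyshev's inequality. Otherwise Lemma 2, applied to $K_n$ and the last $k$ rows, shows that $K_M\ne\{0\}$ has probability $O(N^{0.01+0.4-0.45})=o(1)$. $\blacksquare$

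## IV. Main results

### A. A criterion for reconstruction

We use the standard description of the descent cone through the subdifferential [5]–[7]. Let $S$ be the support of $x^0$ and $\sigma_i=\operatorname{sign}x_i^0$. The directional derivative of the weighted norm at $x^0$ is

$$D(h)=\sum_{i\in S}w_i\sigma_ih_i+\sum_{i\notin S}w_i|h_i|=\max_{b\in B}b\cdot h,$$

where $B$ is the box with $b_i=w_i\sigma_i$ on $S$ and $|b_i|\le w_i$ off $S$. Let $K=\{h:D(h)\le0\}$. By convexity, reconstruction succeeds if $K\cap\ker A=\{0\}$. It fails if $D(h)<0$ for some $h\in\ker A$.

The cone $K$ is polyhedral, with polar $\bigcup_{t\ge0}tB$. By (6),

$$X=|\Pi_Kg|^2=\min_{t\ge0}Z(t),\qquad Z(t)=\sum_id_i(tw_i),$$

where

$$d_i(u)=\begin{cases}(\sigma_ig_i-u)^2,&i\in S,\\(|g_i|-u)_+^2,&i\notin S.\end{cases}$$

**Lemma 3.** For any weights, w.h.p. reconstruction succeeds if $M>X+N^{0.9}$ and fails if $M<X-N^{0.9}$.

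*Proof.* Condition on $x^0$. The first claim follows from the Proposition.

For the second, apply the Proposition to $K^\eta=\{h:D(h)+\eta\|h\|_1\le0\}$ with $\eta>0$. Every non-zero element of $K^\eta$ has $D(h)<0$. So the event that $M<|\Pi_{K^\eta}g|^2-N^{0.9}$ and reconstruction does not fail has probability $o(1)$, uniformly in $\eta$.

Now let $\eta\downarrow0$ with $N$ fixed. The cones $K^\eta$ increase, and their union is dense in $K$. Indeed, $K=\{0\}$ if $x^0=0$, and otherwise $D(h-sx^0)<0$ for all $h\in K$ and $s>0$. Hence $|\Pi_{K^\eta}g|^2\uparrow X$ by (6), and the claim follows by monotone convergence. $\blacksquare$

It remains to estimate $X$. The functions $d_i$ are independent, convex and continuously differentiable. Averaging over both $g$ and $x^0$, we have

$$\mathbb Ed_i(u)=j(\rho_i,u),\qquad\mathbb Ed_i(u)^2\le6+4\rho_iu^4, \tag{10}$$

$$\mathbb Ed_i'(u)=\partial_uj(\rho_i,u),\qquad\mathbb Ed_i'(u)^2=4j(\rho_i,u). \tag{11}$$

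### B. The threshold equations

*Proof of Theorem (i).* Gaussian integration gives $\mathbb E(|\gamma|-u)_+=2(\varphi(u)-uQ(u))$ and

$$\partial_uj=2\rho u-2(1-\rho)\,\mathbb E(|\gamma|-u)_+,\qquad j=\rho+2(1-\rho)Q(u)+\tfrac u2\,\partial_uj. \tag{12}$$

The function $J(t)=\langle j(\rho_i,tw_i)\rangle$ is strictly convex, tends to infinity, and has $J(0)=1$ and $J'(0)<0$. It therefore has a unique minimizer, which is positive. By (12), equation (2) says that $tJ'(t)=0$, and (3) follows.

Rescale the weights so that the minimizer is $t=1$. This affects neither (1) nor (4). Put $W_2=\sum\rho_iw_i^2$ and $W_4=\sum\rho_iw_i^4$. Then $W_2\le NJ(1)\le N$ and $W_4=o(W_2^2)$. By (10) and Chebyshev's inequality,

$$Z(1)=N\alpha_c(w)+o_{\mathbb P}(N).$$

We show that minimizing over $t$ gains little. The variable $\kappa=\sum_{i\in S}w_i^2$ has mean $W_2$ and variance at most $W_4$, so $\kappa\ge W_2/2$ w.h.p. Since $Z(t)-\kappa t^2$ is convex, w.h.p.

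$$0\le Z(1)-X\le\frac{Z'(1)^2}{4\kappa}\le\frac{Z'(1)^2}{2W_2}.$$

The variable $Z'(1)=\sum w_id_i'(w_i)$ has mean $NJ'(1)=0$. Integration by parts gives
$$u\,\mathbb E(|\gamma|-u)_+^2\le\mathbb E\big[|\gamma|(|\gamma|-u)_+^2\big]=2\,\mathbb E(|\gamma|-u)_+.$$
Combining this with (11), and then using $J'(1)=0$ again,

$$\tfrac14\mathbb EZ'(1)^2\le\sum_iw_i^2j(\rho_i,w_i)\le W_2+W_4+2\sum_i(1-\rho_i)w_i\,\mathbb E(|\gamma|-w_i)_+=3W_2+W_4.$$

Thus $Z(1)-X=O_{\mathbb P}(1+W_4/W_2)=o_{\mathbb P}(N)$. So $X=N\alpha_c(w)+o_{\mathbb P}(N)$, and Lemma 3 applies. $\blacksquare$

### C. Selection of the optimal weights

As in [1] and [9], the optimization decouples over the components.

*Proof of Theorem (ii).* For $0<\rho<1$, the argument given for $J$ shows that $j(\rho,\cdot)$ has a unique minimizer $u(\rho)>0$. By (12), the condition $\partial_uj=0$ is equation (5), and $\alpha(\rho)$ has the stated value. At the endpoints, $\alpha(1)=1$ is attained only at $u(1):=0$, and $\alpha(0)=0$ is not attained.

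The termwise bound $j(\rho_i,tw_i)\ge\alpha(\rho_i)$ gives $\alpha_c(w)\ge\alpha_*$ and the case of equality. Since $j$ is affine in $\rho$, uniform weights give

$$\alpha_c=\alpha(\bar\rho)=\langle j(\rho_i,u(\bar\rho))\rangle\ge\alpha_*.$$

Equality requires $u(\bar\rho)$ to minimize every $j(\rho_i,\cdot)$. By (5), this forces $\rho_i=\bar\rho$ for all $i$.

For the probabilistic claims, note that $\partial_uj=0$ at $u=u(\rho)$ implies

$$\rho u^4\le u^3\,\mathbb E(|\gamma|-u)_+\le\mathbb E\gamma^4=3. \tag{13}$$

*Success above $\alpha_*$.* For the weights $w^*$, the sum $Z(1)$ has mean $N\alpha_*+o(N)$. Its variance is $O(N)$, by (10) and (13). Since $X\le Z(1)$, Lemma 3 applies.

*Failure below $\alpha_*$.* Take any weights, numbered so that $w_1\ge\dots\ge w_N$. Let $U=\log N$. W.h.p. all $|g_i|\le U$, and then each $d_i$ is non-decreasing on $[U,\infty)$.

In the sums below we omit the indices with $\rho_i=0$, as we may because $d_i\ge0$ and $\alpha(0)=0$. Put $u_i=u(\rho_i)$ and $c_i=\min(tw_i,U)$. By convexity, for every $t\ge0$,

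$$Z(t)\ge\sum_id_i(c_i)\ge\sum_i\big(d_i(u_i)-u_id_i'(u_i)\big)+\sum_ic_i\,d_i'(u_i). \tag{14}$$

The first sum on the right does not involve $t$. Its terms equal $g_i^2-u_i^2$ on $S$ and $(g_i^2-u_i^2)_+$ off $S$. They have means $\alpha(\rho_i)$, and bounded variances by (13). This sum is therefore $N\alpha_*+O_{\mathbb P}(\sqrt N)$.

In the second sum, the $c_i$ are non-increasing in $i$ and lie in $[0,U]$. Summation by parts bounds its modulus, for all $t$ at once, by

$$U\max_k\Big|\sum_{i\le k}d_i'(u_i)\Big|.$$

By (11), the variables $d_i'(u_i)$ are centered with variance at most four. Kolmogorov's inequality shows that this bound is $O_{\mathbb P}(\sqrt N\log N)$.

Minimizing (14) over $t$ gives $X\ge N\alpha_*-o_{\mathbb P}(N)$, and Lemma 3 applies. $\blacksquare$

## V. A two-block example

Consider the example of [1], with two equal blocks of densities $0.8$ and $0.2$. Equation (5) gives

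$$u(0.8)\approx0.162,\quad\alpha(0.8)\approx0.974,\qquad u(0.2)\approx0.862,\quad\alpha(0.2)\approx0.511.$$

The optimal weights are thus proportional to $1\mp0.684$. They lower the threshold from $\alpha(0.5)\approx0.831$ to $\alpha_*\approx0.743$, in agreement with the analytical and experimental values in [1].

## VI. Conclusion

The threshold equations and optimal weights of Tanaka and Raymond follow from one observation: a random measurement lowers $|\Pi_Kg|^2$ by the square of a variable with mean zero and variance one, up to a negligible error. Only the mean of that square matters when the measurements are added up, which explains why the threshold does not depend on the law of the entries.

The argument uses the high moments assumed in [1]. It does not replace the more general results of [12], which need only a few moments and also treat non-convex sets, or those of [14] on structured matrices.
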